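# Invariant circles and tori at the edge of chaos in gaussian random recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noiseless discrete time network $u\mapsto gJ\tanh u$, without thresholds, where $J$ is an $N\times N$ matrix of independent centered gaussian couplings of variance $1/N$. Simulations of such networks show a quasi-periodic route to chaos. We prove the occurrence of its first steps and find their scale. With probability tending to one, the rest state loses its stability at a gain $g_1$ through a supercritical Neimark–Sacker bifurcation. On the scale $g-g_1\asymp(N\log N)^{-1/4}$, the leading eigenmodes compete through a replicator equation whose growth rates are asymptotically Poisson and whose interactions are asymptotically conditionally gaussian. Each uniformly hyperbolic equilibrium of this equation, carried by a bounded set of modes, gives an invariant torus of the network with the same stability. Consequently, an attracting circle loses its stability on this scale, and gives way to an attracting two-torus with asymptotic probability greater than $1/2$. Attracting tori of any fixed dimension occur with probability bounded away from zero. We do not treat the break-up of the tori into chaos.

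## 1. Introduction

Amari [2] introduced the mean-field description of large random neural networks, and Sompolinsky, Crisanti and Sommers [24] showed that it predicts a sharp transition from a fixed point to chaos. Moynot and Samuelides [18], building on Ben Arous and Guionnet [3], proved the mean-field equations for noisy discrete time networks on bounded time intervals. They left open the behaviour without a time limit.

One motivation of [18] was an observation that the mean-field equations cannot see. Doyon, Cessac, Quoy and Samuelides [11, 7] found numerically that a large noiseless network does not jump from rest to chaos. As the gain increases, it usually acquires an invariant circle, then a two-torus, and only then a strange attractor, in the manner of Ruelle and Takens [22]. See [8] for a review, and Albers and Sprott [1] for further experiments. These steps take place in an interval of gains which shrinks to a point as the size grows. Recent work on the transition computes the exponential growth rate of the expected number of equilibria [25] and, by a cavity method, the Lyapunov spectrum [10]. Both let the size go to infinity at a fixed gain, and so do not resolve this interval. We know of no earlier proof of a secondary bifurcation in a large random network, and of no prediction of the scale found below.

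Our purpose is to describe this interval for gaussian couplings, the centered sigmoid and zero thresholds. The moduli of the leading eigenvalues are spaced by $(N\log N)^{-1/2}$, and one might expect a new bifurcation each time one of them crosses the unit circle. This is not what happens. The eigenvectors are nearly gaussian, so an oscillating mode damps the other modes exactly as much as it damps itself, to leading order. In the language of Lamb's theory of mode competition [16], the coupling is neutral. The competition is decided by a small random correction, which the non-normality of $J$ amplifies. It becomes effective at the much larger scale $(N\log N)^{-1/4}$.

At this scale ordinary perturbation theory fails. The nonlinearity has relative size about $N^{-1/4}$, whereas the resolvent has norm about $N^{3/4}$. Our main tool is a random norm in which the resolvent acts on centered products of vectors as if its norm were about $N^{1/4}$. What remains is a small parameter which is only a power of $1/\log N$, so all the spectral estimates must be sharp up to constants.

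Several ingredients are borrowed. The product formula in the Schur basis comes from Chalker and Mehlig [9] and Bourgade and Dubach [6]. The Hessenberg reduction is the non-symmetric form of Trotter's [26]. We expose a Haar matrix step by step as in the theory of message passing [4, 19]. The definition of the norm imitates that of Rota and Strang [21].

Section 2 presents the model and the results. Section 3 studies the edge of the spectrum, and section 4 builds the norm. In section 5 we construct the tori, determine their stability and prove the theorems. The appendix contains a quantitative form of the persistence of normally hyperbolic manifolds.

## 2. The model and the main results

Let $J$ be an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. The activation potentials evolve by
$$u(t+1)=F_g(u(t)),\qquad F_g(u)=gJ\tanh u .$$
This is the network of [18] with a centered sigmoid and centered gaussian couplings, without noise or thresholds.

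Functions and products of vectors are taken coordinatewise. On $\mathbb C^N$ we use the bilinear form $\langle u,v\rangle=N^{-1}\sum u_iv_i$ and the norm $\|u\|^2=\langle u,\bar u\rangle$. For matrices and linear forms, $\|\cdot\|$ is the operator norm, and $\|M\|_F^2=\sum|M_{ij}|^2$. We write "w.h.p." for "with probability tending to one as $N\to\infty$". Three scales will appear:
$$\varepsilon=(N\log N)^{-1/4},\qquad \Delta=\frac{\varepsilon^2}{2},\qquad \delta=\Delta\log N=\sqrt{\frac{\log N}{4N}} .$$

Let $\lambda_k=|\lambda_k|e^{i\theta_k}$, $k=1,2,\dots$, be the eigenvalues of $J$ in the open upper half plane, by decreasing modulus. Let $r_k$ be a right eigenvector with $\|r_k\|=1$. Let $l_k$ be the left eigenvector, seen as a linear form, with $l_k(r_k)=1$. We set
$$g_1=\frac1{|\lambda_1|},\qquad y_k=\frac{|\lambda_k|-|\lambda_1|}{\Delta},\qquad \sigma_k=\sqrt{2\delta}\,\|l_k\|,$$
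$$\mathcal W_{kj}=\frac{2-(2-\mathbf 1_{j=k})\,l_k(r_k|r_j|^2)}{\varepsilon},\qquad W_{kj}=\operatorname{Re}\mathcal W_{kj}.$$

**Proposition 2.1.** *Let $P_1<P_2<\dots$ be a Poisson process of rate one on $\mathbb R_+$. In the sense of finite dimensional laws:*

*(a) $(y_k)$ converges to $(-\log(P_k/P_1))$.*

*(b) There are constants $c,C>0$ such that, for each $k$, w.h.p. $c\le\sigma_k\le C$.*

*(c) The $\mathcal W_{kj}$ are tight. The $W_{kj}/\sigma_k$ converge to independent centered gaussian variables of variance $2-\mathbf 1_{j=k}$, asymptotically independent of $(y,\sigma)$.*

We study the gains
$$g=g_1(1+s\varepsilon),\qquad s>0 .$$
To each $s$ we attach a replicator equation [14] on the probability vectors $x=(x_k)_{k\le\log N}$:
$$\dot x_k=2x_k\big(\Gamma_k(x)-\bar\Gamma(x)\big),\qquad \Gamma_k(x)=y_k+s\sum_jW_{kj}x_j,\qquad \bar\Gamma=\sum_kx_k\Gamma_k. \tag{1}$$

Let $x^*$ be an equilibrium of (1), with support $I$. Its *exponents* are the $|I|-1$ eigenvalues of the linearization inside the face $I$, and the invasion rates $\Gamma_k(x^*)-\bar\Gamma(x^*)$ for $k\notin I$. It is *$\eta$-hyperbolic* if $x_k^*\ge\eta$ on $I$ and all the exponents have real parts of absolute value at least $\eta$. It is *stable* if all these real parts are negative.

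A normally hyperbolic invariant torus is called *attracting* if its unstable bundle is trivial, in which case it attracts a neighbourhood. Otherwise it is a *saddle*.

**Theorem 2.2.** *Fix $n\ge1$ and $\eta>0$. W.h.p. the following holds for every $s\in[\eta,1/\eta]$ and every $\eta$-hyperbolic equilibrium $x^*$ of (1) with support $I\subset\{1,\dots,n\}$. The map $F_g$ has a normally hyperbolic invariant torus of dimension $|I|$, with a parametrization*
$$\varphi\in\mathbb T^I\ \longmapsto\ \sqrt{2s\varepsilon}\,\Big(\sum_{k\in I}\sqrt{x^*_k}\,\operatorname{Re}(e^{i\varphi_k}r_k)+O\big((\log N)^{-1/4}\big)\Big). \tag{2}$$
*In this parametrization, $F_g$ is within $N^{-10}$ of a rotation by angles $\theta_k+o(\delta)$. The torus is attracting if $x^*$ is stable, and is a saddle otherwise.*

This gives the beginning of the route observed in [11, 7].

**Theorem 2.3.** *(a) W.h.p. the origin is asymptotically stable for $0<g<g_1$, and undergoes a supercritical Neimark–Sacker bifurcation at $g_1$.*

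*(b) There are random variables $s_N>d_N>0$, both tight in $(0,\infty)$, and events $\mathcal E_N$ with*
$$\tfrac12<\liminf\mathbb P(\mathcal E_N)\le\limsup\mathbb P(\mathcal E_N)<1,$$
*such that for every $\eta>0$ the following holds w.h.p.*

1. *For $\eta\le s\le s_N-\eta$, there is an attracting invariant circle of the form (2), with $I=\{1\}$.*
2. *For $s_N+\eta\le s\le s_N+d_N$, this circle still exists and is a saddle.*
3. *On $\mathcal E_N$, there is an attracting invariant two-torus for $s_N+\eta\le s\le s_N+d_N$. On the complement, there is a saddle two-torus for $s_N-d_N\le s\le s_N-\eta$.*

*The two-tori have the form (2), with $I=\{1,k_*\}$ for a random index $k_*$, and with $x^*_{k_*}$ proportional to $1-s_N/s$.*

The cascade may also be arbitrarily long.

**Theorem 2.4.** *For every $n$ there is $p_n>0$ such that, for $N$ large, the following has probability at least $p_n$: for each $j\le n$, the map $F_g$ with $s=j^2/2$ has an attracting invariant torus of dimension $j$.*

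## 3. The edge of the spectrum

We fix $n$ and set $\alpha=1/(1000(n+2))$. Constants $c,C$ may depend on $n$.

### 3.1. The outer eigenvalues

An eigenvalue is *outer* if its modulus is at least $1+(1-\alpha)\delta$, and *inner* otherwise. For an integer vector we write $|m|=\sum|m_k|$.

**Lemma 3.1.** *(a) W.h.p. no outer eigenvalue is real, at most $N^\alpha$ of the $\lambda_k$ are outer, and $|\lambda_k|=1+(1+o(1))\delta$ uniformly in $k\le\log N$.*

*(b) W.h.p. $\operatorname{dist}(\sum m_k\theta_k,2\pi\mathbb Z)\ge N^{-1/100}$ for every nonzero integer vector $m$ which is supported by at most $n+2$ outer indices and has $|m|\le\log^2N$.*

*(c) Proposition 2.1(a) holds, and the maximum of $y_k+\frac13\log k$ over the outer indices is tight.*

*Proof.* By [20], the real eigenvalues have modulus at most $1+O(N^{-1/2})$ in probability, and the spectral radius is $1+(1+o(1))\delta$. We may thus consider only points $z=(1+h)e^{i\theta}$ with $(1-\alpha)\delta\le h\le2\delta$.

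Write $e_m(x)=\sum_{i\le m}x^i/i!$. The correlation functions of the $\lambda_k$ are [5, 23]
$$\rho_j(z_1,\dots,z_j)=\prod_aw(z_a)\ \Big|\operatorname{Pf}\big[(\zeta_b-\zeta_a)\,e_{N-2}(N\zeta_a\zeta_b)\big]\Big|,$$
where $(\zeta_a)=(z_1,\bar z_1,\dots,z_j,\bar z_j)$ and
$$w(z)=(2\pi)^{-1/2}N^{3/2}e^{-N\operatorname{Re}z^2}\operatorname{erfc}(\sqrt{2N}\operatorname{Im}z).$$
We have $w(z)\le Ne^{-N|z|^2}/(2\pi\operatorname{Im}z)$, with asymptotic equality away from the real axis.

The quotient of $e_{N-2}(Nx)$ by its last term is a series in $1/x$ with decreasing positive coefficients. It is equivalent to $1/(2h)$ for $x=(1+h)^2$. For $x=\zeta_a\zeta_b$, it is at most $C\min(1/\delta,1/|\arg x|)$, by Abel summation. Put $\varrho(h)=(2\pi)^{-3/2}\sqrt N\,h^{-1}e^{-2Nh^2}$. Stirling's formula gives
$$\rho_1\le(1+o(1))\varrho,\qquad \rho_j\le C_j\prod_a\frac{\varrho(h_a)}{\operatorname{Im}z_a}.$$
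It also gives $\rho_j\sim\prod\varrho(h_a)$ when the arguments stay apart from each other and from $0$ and $\pi$.

The expected number of outer eigenvalues is therefore $N^{\alpha-\alpha^2/2+o(1)}$. A second moment computation for the arguments in $[\pi/4,3\pi/4]$, valid for every small $\alpha$, completes (a).

W.h.p. all the outer $\lambda_k$ have imaginary part at least $N^{-2\alpha}$. Among such points, the expected number of violations of (b) is at most $N^{3\alpha(n+2)-1/100+o(1)}$, which tends to zero.

Finally, let $h_0\sim\delta$ be the level above which the expected count is one. The expected count above $h_0-t\Delta$ tends to $e^t$, and is at most $Ce^{2t}$ for $t\ge0$. The factorial moments converge to those of a Poisson variable, for unions of intervals as well. Markov's inequality at the integer values of $t$ gives the last assertion. ∎

### 3.2. The resolvent

Call a matrix $M$ *tame* if
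$$\|M\|_F+|\operatorname{tr}M|\le C\sqrt{N/\delta},\qquad \|M\|\le C\delta^{-3/2}.$$
We set
$$R(z)=J(z-J)^{-1},\qquad R_k(z)=R(z)-\frac{\lambda_kr_kl_k}{z-\lambda_k},$$
$$\mathcal D(t)=\{1+(1-t)\delta\le|z|\le5+t\},\qquad \delta'=\alpha\delta/10 .$$

**Proposition 3.2.** *W.h.p. the following holds for all $z\in\mathcal D(\alpha/3)$.*

*(a) $R(z)$ is tame if $z$ is at distance at least $\delta'/2$ from the spectrum.*

*(b) If $\lambda_k\in\mathcal D(\alpha/3)$, then $\sigma_k\le C$, and $R_k(z)$ is tame if $|z-\lambda_k|\le N^{-1/4}$.*

*(c) For outer indices, $\langle r_j,r_k\rangle$ and $\langle r_j,\bar r_k\rangle-\mathbf 1_{j=k}$ are $O(N^{-1/3})$.*

*Moreover, for each fixed $k$, w.h.p. $\sigma_k\ge c$.*

We begin a little further from the spectrum. In this subsection $|\cdot|$ is the euclidean norm.

**Lemma 3.3.** *There is $A_0>10$ with the following property. If $|e|=1$ and $h=|z|-1\in[A_0\delta,10]$, then with probability at least $1-N^{-10}$,*
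$$c/h\le|(z-J)^{-1}e|^2\le C/h,\qquad |e^{\mathsf T}R(z)e|^2\le\frac{C\log N}{Nh}.$$

*Proof.* Householder reflections fixing $e=e_1$ bring $J$ to an upper Hessenberg matrix $H$ with independent entries. The $H_{jk}$, $k\ge j$, are $\mathcal N(0,1/N)$, and $NH_{j,j-1}^2$ is $\chi^2_{N-j+1}$.

Take $w_N=1$ and solve the rows $N,\dots,2$ of $(z-H)w=0$ upwards. Put
$$X_j=\frac{\sum_{k\ge j}|w_k|^2}{|w_j|^2},\qquad \zeta_j=\frac1{zw_j}\sum_{k\ge j}H_{jk}w_k .$$
Given the lower rows, $\zeta_j$ is centered gaussian with $E|\zeta_j|^2\le X_j/N$. Moreover
$$X_{j-1}=1+\frac{H_{j,j-1}^2}{|z|^2|1-\zeta_j|^2}X_j,\qquad (z-H)w=zw_1(1-\zeta_1)e .$$

Stop the recursion if $X_j>40/h$. Before that, outside an event of probability $N^{-11}$, we have $|\zeta_j|^2\le C\log N/(Nh)=o(1)$. By the gaussian martingale inequality, we also have, over any $m$ consecutive indices,
$$\Big|\sum\log|1-\zeta_j|\Big|\le C\sqrt{\frac{m\log N}{Nh}}+\frac{Cm\log N}{Nh}\le\frac12+\frac{mh}{20},$$
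provided $A_0$ is large. With the same probability, $H_{j,j-1}^2\le e^{h/10}$ for all $j$, and $H_{j,j-1}^2\ge e^{-h}$ for $j\le1+1/h$.

A product of $m$ consecutive factors of the recursion is thus at most $e^{1-mh/4}$, and the recursion is never stopped. The products of the last $m\le1/h$ factors are at least $c$, so $X_1\ge c/h$. It remains to note that $|(z-J)^{-1}e|^2=X_1/|z(1-\zeta_1)|^2$ and $e^{\mathsf T}R(z)e=\zeta_1/(1-\zeta_1)$. ∎

*Proof of Proposition 3.2.*

*Step 1: the Schur form.* By [12], we may write $J=OTO^{\mathsf T}$, where $O$ is a Haar orthogonal matrix independent of $T$, and $T$ is block upper triangular. Its diagonal blocks $B_i$ have size one or two, and may be ordered by any rule depending on the eigenvalues. The entries above them are independent $\mathcal N(0,1/N)$ variables, independent of the blocks.

A block with eigenvalues $\lambda,\bar\lambda$ is unitarily similar to a triangular matrix with off-diagonal entry $\beta_i>0$. Given the eigenvalues, $\beta_i$ has density proportional to $\beta e^{-N\beta^2/2}(\beta^2+4(\operatorname{Im}\lambda)^2)^{-1/2}$. Hence w.h.p. $N\beta_i^2\le C\log N$ for all $i$.

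We put the outer blocks first, so that
$$T=\begin{pmatrix}T_0&X\\0&T_1\end{pmatrix}.$$
We condition on blocks which satisfy this bound and Lemma 3.1(a,b).

Let $\xi$ be a vector with independent $\mathcal N(0,1/N)$ entries. Back substitution gives
$$1+|(z-T)^{-1}\xi|^2=\prod_i(1+\chi_i).$$
Here, given the later rows, $\chi_i$ is a nonnegative gaussian quadratic form of mean $b_i=\|(z-B_i)^{-1}\|_F^2/N$. With $v(\lambda)=1/(N|z-\lambda|^2)$, we have $b_i=v(\lambda)$ for a real eigenvalue, and
$$b_i=v(\lambda)+v(\bar\lambda)+N\beta_i^2v(\lambda)v(\bar\lambda)$$
for a pair. Writing $\Sigma=\sum b_i$ and $\Sigma_2=\sum b_i^2$, we get
$$E\Big|\log\prod(1+\chi_i)-\Sigma\Big|\le C\big(\Sigma_2+\sqrt{\Sigma_2}\big). \tag{3}$$
The same holds for $T_1$, with the inner blocks only.

*Step 2: counting eigenvalues.* Consider the grid of points $z=(1+h)e^{i\theta}$, with $h=2^jA_0\delta\le10$ and $\theta$ in a $1/N$-net. W.h.p., at every grid point, the conclusion of Lemma 3.3 for $e=O\xi/|\xi|$ has conditional probability at least $0.9$ given the blocks.

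At these points $b_i\le C/\log N$, so $\Sigma_2\le C\Sigma/\log N$. Comparing with (3) gives $\Sigma=\log(1/h)+O(1)$.

Each $b_i$ decreases when $h$ is doubled. The decrease is at least $c/(Nh^2)$ if the block has an eigenvalue within $3h$ of $e^{i\theta}$. The total decrease is $O(1)$. Therefore
$$\#\{\lambda:|\lambda-z|\le r\}\le CNr^2\qquad\text{for all }|z|\ge1,\ r\ge\delta. \tag{4}$$

*Step 3: the inner resolvent.* Let $Q(z)=(z-T_1)^{-1}$ and $z\in\mathcal D(\alpha/2)$, with $h=|z|-1$. The inner eigenvalues are at distance at least $ch$ from $z$. By (4), the sums over the inner blocks satisfy
$$\max b_i\le C/\log N,\qquad \Sigma_2\le C/\log N,\qquad \Sigma=\sum v(\lambda)+O(1).$$
Moving $z$ to the nearest grid point changes $\sum v(\lambda)$ by at most $C\sum h/(N|z-\lambda|^3)\le C$. At that grid point the outer blocks contribute $o(1)$, by Lemma 3.1(a,b). Hence $\Sigma=\log(1/h)+O(1)$.

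Bernstein's inequality for $\sum\chi_i$ now gives $|Q(z)\xi|^2\le C/\delta$ with probability at least $1-N^{-10}$. So w.h.p., on a $1/N$-net of points $z$, this bound holds with probability at least $1-N^{-3}$ given $T_1$. On the other hand, given $T_1$:

- $|Q\xi|^2\ge c\|Q\|_F^2/N$ with probability at least $c$;
- $|Q\xi|^2\ge c\|Q\|^2\log N/N$ with probability at least $1/N$.

Consequently
$$\|Q(z)\|_F^2\le CN/\delta,\qquad \|Q(z)\|\le C\delta^{-3/2}. \tag{5}$$
These bounds extend from the net to $\mathcal D(\alpha/2)$ by the resolvent identity. For a fixed $k$, (3) also shows that w.h.p. $\|Q(\lambda_k)\|_F^2\ge cN/\delta$.

*Step 4: the outer part.* W.h.p. $T_0$ is within $N^{-0.49}$ of a normal matrix with the same eigenvalues, which are $cN^{-1/100}$-separated. This gives (c). It also shows that the left eigenvectors $l_k^0$ of $T_0$ have norm $1+o(1)$.

Put $l_k[z]=(l_k^0,\ l_k^0XQ(z))$, so that $l_k=l_k[\lambda_k]$. In the Schur basis,
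$$(z-T)^{-1}=\begin{pmatrix}0&0\\0&Q(z)\end{pmatrix}+\sum_k\frac{r_k\,l_k[z]}{z-\lambda_k},$$
where the sum runs over the outer eigenvalues, conjugates included.

The row $l_k^0X$ is gaussian and independent of $T_1$. By (5) and gaussian concentration, w.h.p. $\|l_k[z]\|\le C\delta^{-1/2}$ for all $k$ and all $z\in\mathcal D(\alpha/2)$. In the same way, w.h.p. $\|l_k\|\ge c\delta^{-1/2}$ for a fixed $k$.

At most one outer eigenvalue lies within $cN^{-1/100}$ of $z$, and the other terms of the sum are negligible. In case (a), the remaining term has norm at most $C\delta^{-3/2}$. In case (b), it is replaced by $r_k(l_k[z]-l_k[\lambda_k])/(z-\lambda_k)$, which obeys the same bound by Cauchy's estimate. This proves the bounds on the norms.

*Step 5: the trace.* Average the last bound of Lemma 3.3 over $e$, using $\|R(z)\|\le N$ on the exceptional set. We find that w.h.p. $|\operatorname{tr}R(z)|\le N^{2/3}\log N$ on a $1/N$-net of the region $h\ge N^{-1/3}$.

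By (4), the sum of $\lambda/(z-\lambda)$ over the inner eigenvalues has derivative at most $CN\log N$ on $\mathcal D(\alpha/2)$. It is thus bounded there by $N^{0.7}$. The outer terms which remain in (a) or (b) contribute at most $C/\delta$. ∎

### 3.3. The interaction coefficients

For $u_1,\dots,u_p\in\mathbb C^N$ we define the Wick product
$$:\!u_1\cdots u_p\!:\;=\sum_{\mathcal P}(-1)^{|\mathcal P|}\prod_{\{i,j\}\in\mathcal P}\langle u_i,u_j\rangle\prod_{i\text{ unpaired}}u_i ,$$
where $\mathcal P$ runs over the sets of disjoint pairs of indices. It is multilinear, and
$$\mathcal W_{kj}=-\frac{2-\mathbf 1_{j=k}}{\varepsilon}\,l_k(w_{kj}),\qquad w_{kj}=\;:\!r_kr_j\bar r_j\!: . \tag{6}$$

*Proof of Proposition 2.1.* Only (c) remains. Condition on $T$. By Proposition 3.2(c), the coordinates of $r_1,\dots,r_n$ behave as independent standard circular gaussian variables. Hence the real and imaginary parts of the $w_{kj}$ are asymptotically orthogonal, with squared norms $(1+\mathbf 1_{j=k})/2$. Their projections on the real span $E$ of the $r_k$ are $O(N^{-1/3})$.

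Condition also on the restriction of $O^{\mathsf T}$ to $E$. On $E^\perp$ the map $O^{\mathsf T}$ is a uniform isometry, and $l_k$ has bounded norm on $E$. Since $\|l_k\|/\sqrt N=\sigma_k\varepsilon$, the variables $l_k(w_{kj})/(\sigma_k\varepsilon)$ converge to independent circular gaussian variables of variance $1+\mathbf 1_{j=k}$. We conclude by (6). ∎

For a fixed $j$ and all $k\le\log N$, the same conditioning bounds the tail of $W_{kj}$ by $Ce^{-ct^2}$, on one event of probability tending to one. Together with Lemma 3.1(c), this gives, for all $j$ and $\eta>0$,
$$\lim_{k_0\to\infty}\limsup_N\mathbb P\Big(\exists k\in[k_0,\log N]:\ y_k>-\tfrac14\log k\ \text{ or }\ |W_{kj}|>\eta\log k\Big)=0. \tag{7}$$

## 4. A norm adapted to the couplings

In this section $T$ is fixed and satisfies Proposition 3.2, so that only $O$ is random. We fix an integer $p_0$ and put
$$\kappa=(\log N)^{-1/3}.$$

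**Proposition 4.1.** *Let $\mathcal M$ be a set of at most $(\log N)^C$ tame matrices $OM^0O^{\mathsf T}$, with $M^0$ deterministic. Let $\mathcal K$ be a set of at most $n+1$ indices with $\lambda_k\in\mathcal D(\alpha/3)$, and let $\log\log N\le\ell\le2\log N$.*

*There is a norm $\|\cdot\|_*$ on $\mathbb C^N$, which decreases when $\mathcal M$ or $\mathcal K$ is enlarged, such that the following holds with probability at least $1-Ce^{-\ell}$. For all $M\in\mathcal M$, $k\in\mathcal K$, $2\le p\le p_0$, and all vectors,*
$$\|r_k\|_*\le C,\qquad \tfrac13\|u\|\le\|u\|_*\le N^2\|u\|,\qquad \max_i|u_i|\le(\log N)\|u\|_*, \tag{8}$$
$$\varepsilon\,\big\|M:\!u_1\cdots u_p\!:\big\|_*\le C\kappa\prod_i\|u_i\|_*, \tag{9}$$
$$\varepsilon\,\big|l_k(:\!u_1\cdots u_p\!:)\big|\le C\Delta\sqrt\ell\,\prod_i\|u_i\|_* . \tag{10}$$

*Proof.* Taking real and imaginary parts, we may work with real matrices and vectors.

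*Step 1: trees.* The *seeds* are the real and imaginary parts of the $r_k$, $k\in\mathcal K$, which have size $1$, and the $N$ columns of $\sqrt N\,O$, which have size $\lceil\log N\rceil$. Seeds are tree vectors. If $e_1,\dots,e_p$ are tree vectors, with $2\le p\le p_0$, and $M\in\mathcal M$, then
$$e=\frac\varepsilon\kappa\,M:\!e_1\cdots e_p\!:$$
is a tree vector. Its size is one plus the sum of the sizes. There are at most $\exp(C_1m\log\log N)$ trees of size $m$.

Fix a tree of size $m\le4p_0\log N+1$, and put
$$K=\ell+2C_1m\log\log N,\qquad \varpi=\sqrt{K/N}.$$
We claim that, outside an event of probability $Ce^{-K}$,
$$\|e\|\le3,\qquad \max_i|e_i|\le\log N,\qquad |l_k(:\!e_1\cdots e_p\!:)|\le C\delta^{-1/2}\varpi. \tag{11}$$

*Step 2: exposing $O$.* Computing $e$, seeds first, takes $d\le2m$ applications of $O$ (forward steps) or of $O^{\mathsf T}$ (backward steps). We construct along the way orthonormal families $(a_j)$ and $(b_j)$ with $Oa_j=b_j$, and independent standard gaussian vectors $\gamma_j$.

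At a forward step, $a_j$ is the new direction of the input, or an arbitrary new direction if there is none. By invariance of the Haar measure, we may take for $b_j$ the normalized projection of $\gamma_j$ orthogonally to the earlier $b_i$. At a backward step, the roles of $a$ and $b$ are exchanged.

The coefficients of the $\gamma_j$ on the earlier vectors are independent $\mathcal N(0,1/N)$ variables. So, outside an event of probability $Ce^{-K}$, the matrix of the forward $b_j$ is within $C\varpi$, in operator norm, of that of the corresponding $\gamma_j$. The same holds for the backward $a_j$.

Let $\Phi$ be the span of the forward $b_j$, let $\mathcal G$ be the span of the forward $\gamma_j$, and let $\Psi$ be the span of the backward $a_j$. Set
$$\Lambda=\delta^{-1/2}(1+\varpi/\delta),\qquad\text{so that}\qquad \varpi\|M^0\|\le C\Lambda,\quad \varepsilon\Lambda/\kappa\to0 .$$

For the matrices occurring in the tree, and with the same probability, we have
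$$\|M^0P_\Psi\|+\|P_\Psi M^0\|\le C\Lambda,\qquad \|P_\Psi M^0P_\Psi\|\le C\varpi\Lambda,\qquad \|l_kOP_\Psi\|\le C\delta^{-1/2}\varpi. \tag{12}$$
Indeed, for the span of the backward $\gamma_j$, these follow from tameness, gaussian concentration, the Hanson–Wright inequality and a net of size $e^{Cd}$. Passing to $\Psi$ adds errors of the same orders.

Finally, the empirical moments of order at most $2p_0$ of unit vectors of $\mathcal G$ are uniformly within $C\varpi$ of their gaussian values. For fixed coefficients this is a moderate deviation bound for $N$ independent variables, valid since $K\le\log^2N$. A net and multilinearity give the uniformity. In particular, for unit vectors $\phi_i\in\mathcal G$ and $2\le p\le p_0$,
$$|\langle\phi_0,:\!\phi_1\cdots\phi_p\!:\rangle|\le C\varpi, \tag{13}$$
because the gaussian value is zero. We also have $\max_i|(\phi_0)_i|\le C\sqrt{K+\log N}$.

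*Step 3: induction along the tree.* We show that every vector of the tree has the form $\phi+e'$, with $\phi\in\mathcal G$, $\|\phi\|\le2$ and $\|e'\|\le C_2\varpi$. This holds for the seeds if $C_2$ is large.

Suppose that it holds for $e_1,\dots,e_p$. The coordinates of $e'$ are at most $C\sqrt K$, so these vectors have bounded empirical moments of order $2p_0$. By Hölder's inequality and (13), their Wick product $w$ satisfies $\|w\|\le C$ and $\|P_\Phi w\|\le C\varpi$.

Since $w$ lies in the span of the $b_j$, the vector $O^{\mathsf T}w$ is a bounded element of $\Psi$ plus an error of norm $C\varpi$. By (12),
$$\|M^0O^{\mathsf T}w\|\le C\Lambda,\qquad \|P_\Psi M^0O^{\mathsf T}w\|\le C\varpi\Lambda,\qquad |l_k(w)|\le C\delta^{-1/2}\varpi .$$
Now $M^0O^{\mathsf T}w$ lies in the span of the $a_j$. Applying $O$, we see that $Mw$ has norm at most $C\Lambda$ and is within $C\varpi\Lambda$ of $\mathcal G$. As $\varepsilon\Lambda/\kappa\to0$, the induction closes, and (11) follows.

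*Step 4: the norm.* By a union bound, (11) holds for all the trees considered, with probability at least $1-Ce^{-\ell}$. Define the unit ball of $\|\cdot\|_*$ as the complex absolutely convex hull of the vectors $2^{-m}e$, where $e$ is a tree vector of size $m\le4\log N$.

Then (8) holds, the upper bound on $\|u\|_*$ coming from the columns of $O$. By multilinearity, it suffices to check (9) and (10) on the generators.

For (9), we must bound $\|2^{-m}e\|_*$ for the new tree. This is at most one by definition if $m\le4\log N$, and by (8) and (11) otherwise. For (10), we use $\varepsilon\delta^{-1/2}N^{-1/2}\le3\Delta$ and $2^{-m}\sqrt K\le C\sqrt\ell$. ∎

We apply this as follows. Let $\theta=(\theta_1,\dots,\theta_n)$. For a point $z_0$, consider the $z\in\mathcal D(\alpha/4)$ which lie within $\delta\log N$ of some $e^{im\cdot\theta}$ or $z_0e^{im\cdot\theta}$, with $|m|\le\log^2N$. For these $z$, take:

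- the matrix $R(z)$, if $z$ is at distance at least $\delta'$ from the spectrum;
- the matrix $R_k(z)$ and its conjugate, if $\lambda_k\in\mathcal D(\alpha/4)$ and $|z-\lambda_k|\le\delta$.

Cover these points by discs of radius $c\delta$, and expand in Taylor series up to order $\log^2N$. By Proposition 3.2 and Cauchy's estimate, all these matrices are bounded absolutely convex combinations of $(\log N)^C$ tame matrices, up to an error $N^{-10}$. So (9) holds for all of them.

We use three kinds of norms.

| Norm | $z_0$ | $\mathcal K$ | $\ell$ |
|---|---|---|---|
| basic | $1$ | $\{1,\dots,n\}$ | $\log\log N$ |
| attached to $k$ | $\lambda_k\in\mathcal D(\alpha/4)$ | $\{1,\dots,n,k\}$ | $\log\log N+2\log k$ |
| attached to $z_0$ | a point of a $\delta$-net of $\mathcal D(\alpha/4)$ | $\{1,\dots,n\}$ | $2\log N$ |

W.h.p. they all satisfy (8)–(10). Each of them is dominated by the basic norm.

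## 5. The invariant tori

We work on the events of sections 3 and 4. We also assume that $|y_k|$ and $|\mathcal W_{kj}|$ are at most $B$ for $k,j\le n$. By tightness, it is enough to prove Theorem 2.2 for each fixed $B$.

Let $A$ be a large exponent, chosen at the end. Constants may now depend on $A$, $B$ and $\eta$. When a constant appears as an exponent of $N$, it does not depend on $A$.

### 5.1. Approximate tori

Let $f$ be the Taylor polynomial of $\tanh$ of degree $p_0$. We take $p_0$ so large that $f-\tanh$ and its first two derivatives are at most $N^{-A-10}$ on $[-N^{-1/9},N^{-1/9}]$. With $q=\langle u,u\rangle$, we may write
$$f(u)=a(q)\Big(u+\sum_{p\ge3}b_p(q):\!u^p\!:\Big),\qquad a(q)=1-q+O(q^2),\quad b_3(0)=-\tfrac13 .$$
The sum is finite and runs over odd $p$.

The scalar factor $a(q)$ is too large to be treated as a perturbation, so we separate it. Fix $\mu>0$ and write $u=e^\gamma v$. The map $u\mapsto gJf(u)$ is a factor of the map
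$$v_+=\mu^{-1}J(v+\mathcal N),\qquad \gamma_+=\gamma+\log\big(g\mu a(q)\big), \tag{14}$$
where
$$q=e^{2\gamma}\langle v,v\rangle,\qquad \mathcal N=\sum_{p\ge3}b_p(q)\,e^{(p-1)\gamma}:\!v^p\!: .$$

For functions on $\mathbb T^I$, we use the norm $\sum_m2^{|m|}\|\hat V_m\|_*$. For scalar functions, the analogous norm defines a Banach algebra. The shift by a vector $\omega$ is denoted by $\mathsf S$, that is, $\mathsf SV(\varphi)=V(\varphi+\omega)$. We set $M=\lceil10A\log N\rceil$.

**Proposition 5.1.** *Let $s$ and $x^*$ be as in Theorem 2.2. There are $\omega$, with $\omega_k=\theta_k+O(\Delta)$, and a real analytic embedding $U$ of the form (2), such that $\|F_g\circ U-\mathsf SU\|_{C^2}\le N^{-A}$.*

*Proof.* We take as parameters a point $x$ of the face $I$ near $x^*$, and bounded reals $\tau$ and $(\tau_k)_{k\in I}$. We put
$$\mu=|\lambda_1|(1+\Delta\tau),\qquad \omega_k=\theta_k+\Delta\tau_k .$$
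Define $\bar q$ by $g\mu a(\bar q)=1$, so that $\bar q=s\varepsilon(1+O(\varepsilon))$.

We look for a solution $(\gamma,V)$ of (14) on which the dynamics is the shift by $\omega$, with
$$V=V_0+Z,\qquad V_0=\sum_{k\in I}\sqrt{x_k/2}\,\big(e^{i\varphi_k}r_k+e^{-i\varphi_k}\bar r_k\big).$$
Here $Z$ is a real trigonometric polynomial of degree at most $M$, of norm $O(\kappa)$ for the basic norm. Put $\nu=\log\langle V,V\rangle$ and $q=\bar qe^\psi$, so that $e^{2\gamma}=\bar qe^{\psi-\nu}$. By Proposition 3.2(c), $\nu=O(\kappa)$.

*The scalar equation* of (14) reads
$$(\mathsf S-1+2\bar q)\psi=(\mathsf S-1)\nu-2\bar q\,h(\psi), \tag{15}$$
where $h$ is holomorphic near zero and $h(\psi)=e^\psi-1-\psi+O(\varepsilon\psi)$. For $|\zeta|\ge1-\bar q$ we have
$$\frac{|\zeta-1|+\bar q}{|\zeta-1+2\bar q|}\le4 . \tag{16}$$
By contraction, (15) has a solution $\psi=O(\kappa)$, which is a Lipschitz function of $Z$ with a bounded constant.

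*The vector equation* reads, harmonic by harmonic,
$$(\mu e^{im\cdot\omega}-J)\hat V_m=J\hat{\mathcal N}_m .$$
By Lemma 3.1(b), for $|m|\le M$, the point $\mu e^{im\cdot\omega}$ is within $\delta'$ of the spectrum only when $m=\pm e_k$ with $k\in I$. We impose
$$\hat Z_m=R(\mu e^{im\cdot\omega})\hat{\mathcal N}_m\qquad(|m|\le M),$$
with $R$ replaced by $R_k$, or its conjugate, when $m=\pm e_k$.

Now $\mathcal N$ is a sum of Wick products, with scalar coefficients of norm $O(\varepsilon)$. By (9), this system is a contraction of ratio $O(\kappa)$. It has a solution $Z=O(\kappa)$, which is continuous in the parameters.

*The remaining equations* are
$$\frac{\mu e^{i\omega_k}}{\lambda_k}-1=\frac{l_k(\hat{\mathcal N}_{e_k})}{\sqrt{x_k/2}},\qquad k\in I. \tag{17}$$
The main term of $\mathcal N$ is $-\frac{\bar q}3:\!V_0^3\!:$. Its coefficient of index $e_k$ is
$$-\bar q\sqrt{x_k/2}\,\sum_{j\in I}\big(1-\tfrac12\mathbf 1_{j=k}\big)x_jw_{kj}.$$
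By (6) and (10), equation (17) becomes
$$\tau-y_k+i\tau_k=s(\mathcal Wx)_k+O\big(\kappa\sqrt{\log\log N}\big). \tag{18}$$

Without the error term, this is a linear system, solved by $x=x^*$, $\tau=\bar\Gamma(x^*)$ and $\tau_k=s\operatorname{Im}(\mathcal Wx^*)_k$. Its inverse is bounded, because $x^*$ is $\eta$-hyperbolic. Brouwer's theorem gives a solution of (17) within $O(\kappa\sqrt{\log\log N})$ of this one.

Put $U=e^\gamma V$. The function $U/\sqrt{\bar q}$ is $C^2$-close to the flat torus $V_0$, so $U$ is an embedding of the form (2). By (8), its coordinates are at most $N^{-1/9}$. The only errors in the invariance equation come from the harmonics $|m|>M$ and from $f-\tanh$. Both are less than $N^{-A}/2$ in $C^2$. ∎

### 5.2. The linearized dynamics

Let $\pi(\varphi)$ be the orthogonal projection onto the normal space to $U$ at $\varphi$. We set
$$L(\varphi)=\pi(\varphi+\omega)\,DF_g(U(\varphi))\,\pi(\varphi),\qquad \mathcal L_z=z\mathsf S-L ,$$
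acting on $L^2(\mathbb T^I,\mathbb C^N)$. W.h.p. $\|J\|\le2.5$, and so $\|L\|\le3$.

**Proposition 5.2.** *There is $C_0$, independent of $A$, such that for $A$ large, $\|\mathcal L_z^{-1}\|\le N^{C_0}$ whenever $|z|=1$. The spectrum of $\mathsf S^{-1}L$ lies inside the unit disc if and only if $x^*$ is stable.*

*Proof.* Call $z$ *admissible* if $|z|=1$, or if $x^*$ is stable and $1\le|z|\le4$. Until Step 3 we use $f$ in place of $\tanh$. This changes $L$ by at most $N^{-A}$.

*Step 1: a constant source.* Let $z$ be admissible and $\|y\|=1$. We solve approximately $z\mathsf S\dot U-DF_g(U)\dot U=y$, with $\dot U=e^\gamma(\dot V+\dot\gamma V)$.

Put $\zeta_m=\mu ze^{im\cdot\omega}$ and $Y=e^{-\mathsf S\gamma}y$. Linearizing (14), we are led to the equations
$$(z\mathsf S-1+2\bar q)\dot\psi=(z\mathsf S-1)\dot\nu-2\bar q\,h'(\psi)\dot\psi,\qquad \dot\nu=\frac{2\langle V,\dot V\rangle}{\langle V,V\rangle}, \tag{19}$$
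$$(\zeta_m-J)\hat{\dot V}_m=J\hat{\dot{\mathcal N}}_m+\mu\hat Y_m . \tag{20}$$
Here $2\dot\gamma=\dot\psi-\dot\nu$, and $\dot{\mathcal N}$ is the variation of $\mathcal N$.

By (16), equation (19) determines $\dot\psi$ as a bounded linear function of $\dot V$. Hence $\dot{\mathcal N}$ is again a sum of Wick products with coefficients $O(\varepsilon)$, and is linear in $\dot V$. Let $M_1=\lceil30\log N\rceil$. There are three cases.

**Case 1.** *All the $\zeta_m$, $|m|\le M_1$, are at distance at least $\delta'$ from the spectrum.*

We truncate (20) at degree $M_1$, and use the norm attached to a net point near $\mu z$. By (9), the Neumann series converges. It gives a solution of norm at most $N^{10}$. The discarded harmonics leave an error at most $N^{12}2^{-M_1}\le N^{-2}$.

In the two other cases, some $\zeta_m$ with $|m|\le M_1$ is within $\delta'$ of an eigenvalue, which we may assume to be some $\lambda_k$. Multiplying the unknown by a character replaces $z$ by $ze^{im\cdot\omega}$, and multiplies the norm of the source by at most $2^{|m|}\le N^{22}$. After such a change, we truncate at degree $M$.

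**Case 2.** *$|\zeta_0-\lambda_k|\le\delta'$ with $k\notin I$.*

By Lemma 3.1(b), no other $\zeta_m$ is close to the spectrum. We use the norm attached to $k$. Write $\dot V=c\,r_k+\dot Z$, and solve for $\dot Z$ as before, with $R_k$ in place of $R$ at $m=0$. The part of $\dot Z$ which is proportional to $c$ has norm $O(\kappa|c|)$.

There remains a scalar equation $D(z)c=b$, where $|b|\le N^C$ and $D$ is holomorphic. The term $c\,r_k$ contributes only $O(\kappa|c|)$ to $\dot\nu$ and $\dot\psi$, by Proposition 3.2(c). So the main term of $\dot{\mathcal N}$ is $-\bar q\,c:\!V_0^2r_k\!:$, and (6) and (10) give
$$D(z)=\frac{\mu z}{\lambda_k}-1-s\Delta(\mathcal Wx)_k+O(\Delta\kappa\sqrt\ell),\qquad |(\mathcal Wx)_k|\le C\sqrt\ell . \tag{21}$$

If $k\le\log N$, then $\ell\le3\log\log N$. The zero of the main part of (21) has modulus
$$1+\Delta\big(\Gamma_k(x^*)-\bar\Gamma(x^*)+o(1)\big).$$
If $k>\log N$, then $y_k\le-\frac14\log k$ by Lemma 3.1(c), while $\ell\le3\log k$. The zero then has modulus at most $1-c\Delta\log k$. In both situations $|D(z)|\ge c\Delta$ for admissible $z$, and we obtain a solution of norm at most $N^C$.

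**Case 3.** *$|z-1|\le2\delta'$.* This is the case to which $k\in I$ reduces.

The resonant harmonics are exactly the $\pm e_j$, $j\in I$. We use the basic norm and write
$$\dot V=\dot V_0+\dot Z,\qquad \dot V_0=\sum_{j\in I}\sqrt{x_j/2}\,\big(c_j^+e^{i\varphi_j}r_j+c_j^-e^{-i\varphi_j}\bar r_j\big).$$
Set $c_j^\pm=\alpha_j\pm i\beta_j$ and $\bar\alpha=\sum x_j\alpha_j$.

We eliminate $\dot Z$ as before. Apart from the terms coming from the source, $\dot\nu=2\bar\alpha+O(\kappa|c|)$. In (19), the constant $2\bar\alpha$ is multiplied by $(z-1)/(z-1+2\bar q)=O(\delta/\varepsilon)$. So $\dot\psi=O(\kappa|c|)$, and the main term of $\dot{\mathcal N}$ is
$$-\bar q:\!V_0^2\dot V_0\!:+\tfrac23\bar q\,\bar\alpha:\!V_0^3\!: .$$

Using (6), (10) and (18), we obtain a system $D(z)c=b$ of size $2|I|$, with $|b|\le N^C$ and
$$D(z)=(z-1)\mathrm{Id}-\Delta\mathcal J+o(\Delta),\qquad (\mathcal Jc)^+_k=2s\sum_j\mathcal W_{kj}x_j(\alpha_j-\bar\alpha). \tag{22}$$
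The components $(\mathcal Jc)_k^-$ are given by the same formula with $\overline{\mathcal W}$.

The matrix $\mathcal J$ vanishes on the $\beta_j$ and on the constant vectors $\alpha$. On the quotient, the change of variables $\alpha\mapsto(x_j(\alpha_j-\bar\alpha))_j$ conjugates it, up to $o(1)$, to the linearization of (1) in the face $I$. Therefore $\|D(z)^{-1}\|\le C/\Delta$ for admissible $z$ outside the disc $|z-1|<\eta\Delta/2$. The same bound holds on the boundary of this disc.

Inside the disc, $\det D$ has exactly $|I|+1$ zeros, by Rouché's theorem. At $z=1$, the truncated homogeneous system has $|I|+1$ independent exact solutions, namely
$$(\dot\gamma,\dot V)=(\partial_j\gamma,\partial_jV),\quad j\in I,\qquad\text{and}\qquad(\dot\gamma,\dot V)=(-1,V).$$
So the only singularity of $D^{-1}$ in the disc is a simple pole at $1$, and the residue of the solution is a combination of these. For all of them $\pi\dot U=0$. Hence $\pi\dot U$ is holomorphic in the disc. By the maximum principle, the bounds on it, and on the error in its equation, extend from the boundary to the interior.

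*Step 2: a right inverse.* The tangent bundle of $U$ is invariant up to an error $N^{C-A}$. Put $X_zy=\pi\dot U+z^{-1}(1-\pi)y$. For $A$ large, Step 1 gives in all cases
$$\sup_\varphi\|\mathcal L_zX_zy-y\|\le N^{-1}.$$
The Fourier coefficients of $X_zy$, and those of this error, are at most $N^C(2/3)^{|m|}$, uniformly in the admissible $z$.

We have the covariance relation
$$e^{-im\cdot\varphi}\mathcal L_ze^{im\cdot\varphi}=\mathcal L_{ze^{im\cdot\omega}}. \tag{23}$$
Define $\mathcal B_z(e^{im\cdot\varphi}y)=e^{im\cdot\varphi}X_{ze^{im\cdot\omega}}y$. By Schur's test, $\|\mathcal B_z\|\le N^C$ and $\|\mathcal L_z\mathcal B_z-1\|=o(1)$. So $\mathcal L_z$ has a right inverse of norm at most $N^{C_0}$.

*Step 3: invertibility.* Fix a circle of admissible points. The projection onto the kernel of $\mathcal L_z$ is
$$P_z=1-\mathcal L_z^*(\mathcal L_z\mathcal L_z^*)^{-1}\mathcal L_z .$$
Consider the bounded families $(K_z)$ of operators which satisfy (23). On them, the average over the circle of the trace of the $(0,0)$ Fourier block of $K_z$ is a faithful trace. By cyclicity, this trace vanishes on $P$. So $P_z=0$ for almost every $z$, and then for every $z$ by continuity. This proves the first assertion, and also the second one when $x^*$ is stable.

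*Step 4: instability.* Suppose that $x^*$ has an exponent of real part at least $\eta$. By Rouché's theorem, the function (21) or the determinant of (22) has a zero with $|z|\ge1+c\Delta$. This gives a solution of the truncated homogeneous system.

Its normal component is not negligible. In Case 2 it is $\sqrt{\bar q}\,(r_k+o(1))$. In Case 3 the vector $\alpha-\bar\alpha$ is comparable to $c$, since the eigenvalue of $\mathcal J$ is not small. So $X=\pi\dot U$ satisfies
$$\|\mathcal L_zX\|\le N^{C-A}\|X\| .$$
If the spectrum were inside the unit disc, the maximum principle would give $\|\mathcal L_z^{-1}\|\le N^{C_0}$ for all $|z|\ge1$. This is a contradiction for $A$ large. ∎

### 5.3. Proof of the theorems

*Proof of Theorem 2.2.* Propositions 5.1 and 5.2 provide the hypotheses of Lemma 6.1 in the appendix, with a constant $C_0$ independent of $A$. We choose $A$ as required by that lemma. ∎

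*Proof of Theorem 2.3.* (a) By Lemma 3.1, $|\lambda_1|$ is the spectral radius w.h.p. At $g_1$, the simple pair $e^{\pm i\theta_1}$ crosses the unit circle transversally, without strong resonance. The map is odd, so its normal form on the center manifold is
$$z\mapsto e^{i\theta_1}z\big(1-l_1(r_1|r_1|^2)\,|z|^2\big)+O(|z|^4).$$
Since $l_1(r_1|r_1|^2)=2-\varepsilon\mathcal W_{11}$, the real part of this coefficient is positive w.h.p. The Neimark–Sacker theorem [15] then gives a supercritical bifurcation.

(b) At the vertex $e_1$ of the simplex, the invasion rate of the mode $k$ is $y_k+s(W_{k1}-W_{11})$. We define
$$s_N=\min\Big\{\frac{-y_k}{W_{k1}-W_{11}}:\ 2\le k\le\log N,\ W_{k1}>W_{11}\Big\},$$
and call $k_*$ the minimizer. Put
$$X=W_{k_*1}-W_{11}>0,\qquad Y=W_{1k_*}-W_{k_*k_*},\qquad \mathcal E_N=\{X+Y>0\}.$$

At the point $x=(1-t)e_1+te_{k_*}$, we have
$$\Gamma_{k_*}-\Gamma_1=(s-s_N)X-s(X+Y)t .$$
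This vanishes for
$$t(s)=\frac X{X+Y}\Big(1-\frac{s_N}s\Big).$$
When $0<t(s)<1$, the corresponding point $x(s)$ is an equilibrium. Its exponent in the face is $-2t(1-t)s(X+Y)$.

Let $d_N$ be the largest $d\le s_N/4$ such that, for $|s-s_N|\le2d$, we have $|t(s)|\le1/2$ and the invasion rates of all the modes other than $1$ and $k_*$ are nonpositive, both at $e_1$ and at $x(s)$. These rates are affine in $s$. On $|s-s_N|\le d_N$, they are therefore at most half of their negative values at $s_N$.

Consider any subsequential limit in law of the array $(y,\sigma,W)$. By Proposition 2.1, it almost surely has the following properties:

- $y_k\sim-\log k$, and $W_{kj}=O(\sqrt{\log k})$ for each $j$;
- $W_{k1}>W_{11}$ for infinitely many $k$;
- the ratios which define $s_N$ are positive, distinct and tend to infinity.

So the limiting threshold lies in $(0,\infty)$, its minimizer is unique, and the limiting $d$ is positive. By (7), these quantities are the limits in law of $s_N$, $k_*$ and $d_N$, and the margins of hyperbolicity converge as well.

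Given $y$, $\sigma$ and the first column of $W$, the limit of $Y$ is a nondegenerate centered gaussian variable. As $X>0$, the limit of $\mathbb P(\mathcal E_N)$ lies strictly between $1/2$ and $1$.

Fix $\eta$. With probability arbitrarily close to one, we have $k_*\le n$, and the equilibria $e_1$ and $x(s)$ are $\eta'$-hyperbolic on the stated intervals, for suitable constants $n$ and $\eta'$. The vertex $e_1$ is stable exactly for $s<s_N$. On $\mathcal E_N$, the equilibrium $x(s)$ exists and is stable for $s>s_N$. On the complement, it exists and is unstable for $s<s_N$. We conclude by Theorem 2.2. ∎

*Proof of Theorem 2.4.* Suppose first that $y_k=1-k$ and $W_{kj}=-\mathbf 1_{k=j}$ for $k,j\le n$, and that
$$y_k+n^2\max_{j\le n}|W_{kj}|<-n\qquad\text{for all }k>n .$$
For $s=j^2/2$, the vector $x_k=(2j-2k+1)/j^2$, $k\le j$, is then an equilibrium, with $\bar\Gamma=\frac12-j$. All the invasion rates are at most $-1/2$. The linearization in the face is $-2s(\operatorname{diag}x-xx^{\mathsf T})$, which is negative definite on the vectors of sum zero.

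These equilibria persist, with uniform margins, when the first two conditions hold only up to a small fixed error. Under every subsequential limit of $(y,\sigma,W)$, the resulting event has positive probability. Indeed, given $(y,\sigma)$, the rows of $W$ are independent, and the probabilities that the condition fails in the rows $k>n$ are summable. We conclude by (7) and Theorem 2.2. ∎

## 6. Appendix: about the persistence of approximate tori

The following lemma is the classical persistence theorem [13], combined with Mather's description of hyperbolicity [17]. We need to know that its constants are polynomial. The operators $L$ and $\mathcal L_z$ are defined as in section 5.2, for a map $F$.

**Lemma 6.1.** *For all $C_0$ and $d$, there is $A$ such that the following holds for $N$ large. Let $F$ be a diffeomorphism of $\mathbb R^N$ onto its image. Let $U:\mathbb T^d\to\mathbb R^N$ be smooth, with $\|U(\varphi)-U(\varphi')\|\ge N^{-1}\operatorname{dist}(\varphi,\varphi')$. Suppose that:*

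- *the derivatives of $F$ and $U$ of orders one to four are at most $N^{C_0}$;*
- *$\|F\circ U-\mathsf SU\|_{C^2}\le N^{-A}$;*
- *$\|\mathcal L_z^{-1}\|\le N^{C_0}$ for $|z|=1$.*

*Then $F$ has a normally hyperbolic invariant torus within $N^{-10}$ of $U$, on which it is within $N^{-10}$ of the rotation by $\omega$. This torus is attracting if and only if the spectrum of $\mathsf S^{-1}L$ lies inside the unit disc.*

*Proof.* Here the exponents $C$ depend only on $C_0$ and $d$. The bound on the resolvent extends to an annulus of width $N^{-C}$ around the unit circle.

By (23), the Riesz projection of $\mathsf S^{-1}L$ for the unit disc commutes with the characters. It is therefore the multiplication by a field of projections. The commutator of $\mathcal L_z$ with $\partial_j$ is $\pm\partial_jL$, so this field is $N^C$-Lipschitz.

The normal bundle thus splits as $E^s\oplus E^u$. Cauchy's formula bounds the $j$-th forward iterate of $L$ on $E^s$, and its $j$-th backward iterate on $E^u$, by $N^Ce^{-jN^{-C}}$. Summing the iterates gives Lyapunov norms in which $L$ contracts $E^s$, and $L^{-1}$ contracts $E^u$, by a factor $1-N^{-C}$. These norms are $N^C$-equivalent to $\|\cdot\|$, and $N^C$-Lipschitz in $\varphi$.

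Use the tubular coordinates $U(\varphi)+\xi$, with $\xi$ normal and $\|\xi\|\le N^{-A/2}$. In these coordinates $F$ reads
$$\varphi_+=\varphi+\omega+e_1,\qquad \xi_+=L(\varphi)\xi+e_2 .$$
We have $|e_1|\le N^{C-A/2}$, $\|e_2\|\le N^{C-A}$ and $|\partial_\xi e_1|\le N^C$. All the other first derivatives of $e_1$ and $e_2$ are at most $N^{C-A/2}$.

Consider the sections $\xi(\varphi)$ of size at most $N^{-A/2}$ and Lipschitz constant at most $N^{-A/3}$, in the Lyapunov norms. On such a section, $\varphi\mapsto\varphi_+$ is the rotation, up to a perturbation with Lipschitz constant $N^{C-A/3}$.

Apply the graph transform, which pushes the stable component forward and pulls the unstable component back. All the perturbations are at most $N^{C-A/6}$ times the relevant size, and they are dominated by the gain $N^{-C}$ when $A$ is large. So the transform preserves this set of sections and contracts it in the uniform norm. Its fixed point is an invariant torus. The same estimates give invariant cone fields around the tangent bundle, $E^s$ and $E^u$. The torus is therefore normally hyperbolic and $C^1$ [13], with an unstable bundle of the same rank as $E^u$. ∎

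## 7. Conclusion and perspectives

The steps that precede chaos, which the mean-field equations compress into one critical gain, unfold on the scale $(N\log N)^{-1/4}$. There, the hyperbolic equilibria of the random replicator equation (1) produce invariant tori of the network. The conclusions concern true invariant sets of the finite network, and so carry no time limit.

Several questions remain. We have not followed the circle between the local bifurcation and the fixed values $s\ge\eta$. We have not estimated the basins of attraction, nor distinguished quasi-periodic from phase-locked motion on the tori. We expect that $\sigma_k\to1$, which would make the limit law of $s_N$ explicit.

The main open problem is the last step of the route. Replicator equations with enough modes have chaotic orbits, and extending Theorem 2.2 from equilibria to hyperbolic sets should produce chaos in the same window. It would also be natural to include the thresholds and the non-gaussian couplings of [18]. Our use of the orthogonal invariance of $J$ does not extend directly to these cases.
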